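# From Bayesian Privacy of Single Records to PAC Robustness, at Optimal Black-Box Sample Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning systems are expected both to protect their data and to withstand its corruption. Zhang and Chen showed that Maximum Bayesian Privacy (MBP) of the whole dataset implies PAC robustness, and group privacy gives a similar conclusion from differential privacy (DP). We derive robustness from a strictly weaker hypothesis: under every i.i.d. prior, the posterior of each *single record* stays within a factor $e^{\pm\xi}$ of its prior. Such a mechanism can be broken by one corrupted record. Nevertheless, suppose that $\xi\le1$ and that the mechanism fails with probability $\beta$ on $n$ records. One run on a bootstrap resample of $N$ records then satisfies pure DP, and under adaptive corruption of a $\tau$ fraction of the records it fails with probability at most
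$$\beta\exp\Big(O\big(\xi\tau n+\xi\log(e/\xi)\,n^2/N\big)\Big).$$
Hence a corruption rate of order $\log(1/\beta)/(\xi n)$ is tolerated once $N$ has order $n^2\xi\log(e/\xi)/\log(1/\beta)$. Up to constants, this rate is optimal among all estimators and this sample size is optimal among black-box reductions. At constant corruption rates the sample size is optimal among all estimators. We also determine the exact failure probability in the theorem of Zhang and Chen.

## 1. Introduction

Machine learning models are often trained on records that are both sensitive and unreliable. A released model should reveal little about any record, and it should stay accurate when some records have been tampered with. Both requirements limit the influence of the data on the output, so it is natural to ask when the first yields the second.

Zhang and Chen [1, Theorem 4.3] give an answer for Bayesian privacy. They state that an $\epsilon$-MBP mechanism with failure probability $\beta$ fails with probability at most $(1+4\epsilon)\beta$ on every perturbed dataset. The standard general result assumes only $\xi$-DP, and gives $e^{\xi k}\beta$ after $k$ corruptions [5, 6, 7].

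Two gaps remain. (i) MBP of the whole dataset also hides the population, so it rules out nontrivial estimation (Section 4.3). (ii) DP already assumes stability at every dataset. Neither result says whether robustness follows when all we know is that a Bayesian attacker, who regards the data as a random sample, learns little about each individual.

We call the last property *Record-level Maximum Bayesian Privacy* (RMBP). We make three contributions.

- **First**, under the hypothesis of [1] we find the exact worst-case failure probability (Theorem 4.1). It improves the stated bound for $\epsilon\le0.62$ and corrects it for $\epsilon\ge0.63$.
- **Second**, as our main result, we prove that RMBP implies PAC robustness against adaptive corruption (Theorem 4.3). The reduction calls the mechanism once and keeps its accuracy $\alpha$. Its cost does not depend on the dimension or on the size of the domain.
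- **Third**, we prove matching lower bounds (Theorems 5.1 and 5.2). The bound on the sample size holds even for reductions that make exponentially many adaptive calls, and it includes the factor $\log(e/\xi)$.

Section 2 discusses earlier work and Section 3 describes the attackers and the protector. Sections 4 and 5 state the upper and lower bounds. Proofs are in the appendices. Table 1 collects the notation, and all logarithms are natural.

**Table 1. Notation.**

| Notation | Meaning |
|---|---|
| $\mathcal X$ | domain of one record, a standard Borel space |
| $P$, $\mu(P)$ | data distribution and statistic to be estimated |
| $\mathcal M$, $n$ | mechanism and its number of input records |
| $\mathcal M_N$, $N$ | resampled mechanism and its number of input records |
| $D^{i\leftarrow x}$ | dataset $D$ with record $i$ replaced by $x$ |
| $\hat P_d$ | empirical distribution of the dataset $d$ |
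| $\alpha$, $\tau$ | accuracy and fraction of corrupted records |
| $\beta$, $\gamma$ | failure probability before and after corruption |
| $\mathrm{TV}$, $d_H$ | total variation distance and Hamming distance |

## 2. Related Work

### 2.1 Privacy Measurements

MBP [2] bounds the ratio of posterior to prior. The same condition is studied as local information privacy, and its relation to local DP is given in [3]. Requiring such a bound for every record under all *product* priors characterizes DP [4, 13]. Restricting the priors is the idea behind noiseless privacy [12] and Pufferfish [11]. Contraction inequalities under another restriction of the priors are obtained in [14].

RMBP is a definition of this family, with i.i.d. priors. The definition is not our contribution. Our subject is what it implies.

### 2.2 Relation between Robustness and Privacy

Dwork and Lei [5] observed that DP yields robustness. Georgiev and Hopkins [6, Theorem 3.1] and Asi, Ullman and Zakynthinou [7] gave the quantitative statement, which is still the one used in recent work such as [9]. The converse direction is developed in [7, 8]. Table 2 compares our result with the forward direction. The hypothesis becomes weaker in each row.

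**Table 2. From privacy to robustness, for $\xi\le1$.**

| Reference | Hypothesis | Records | Failure probability after corruption |
|---|---|---|---|
| [1] | $\epsilon$-MBP of the dataset | $n$ | $(1+4\epsilon)\beta$ (see Theorem 4.1) |
| [5, 6, 7] | $\xi$-DP | $n$ | $e^{\xi\tau n}\beta$ |
| Theorem 4.3 | $\xi$-RMBP | $O(n\log(e/\xi)/\tau)$ | $e^{O(\xi\tau n)}\beta$ |

### 2.3 Resampling and Adaptive Corruption

Sampling with replacement preserves DP up to a change of parameters [15]. Sampling is also known to strengthen crowd-blending privacy [16] and statistical privacy [17].

Following [18], Blanc and Valiant [19] show that subsampling turns robustness against oblivious corruption into robustness against adaptive corruption. They lose an additive $\eta$ in the failure probability and use $O(n^4\log^2|\mathcal X|/\eta^4)$ records. Their theorem needs no privacy. Under RMBP we obtain a multiplicative guarantee with far fewer records, on any domain.

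### 2.4 Sources of the Techniques

The upper bound uses Lindeberg's replacement method and a derivative inequality for polynomials with nonnegative Bernstein coefficients. Such inequalities go back to Lorentz [23], and we prove the one we need.

The logarithm in our bounds is related to the logarithmic advantage of optimal estimators over plug-in estimators for support size and entropy [20, 21, 22]. Our hard mechanisms are private versions of the Poissonized linear statistics from that literature. Corrupted points that carry information about the clean sample also appear in the lower bounds of [18, 19].

## 3. Privacy Attack and Defense Framework

### 3.1 Attack Model

**Attackers' objectives.** An inference attacker wants to learn one record from the released output. A corruption attacker wants to move that output away from $\mu(P)$.

**Attackers' knowledge.** Both know the mechanism. The inference attacker believes that the records are independent draws from some distribution $Q$, which may differ from $P$. The corruption attacker knows $P$ and sees the whole clean dataset, but not the protector's random coins.

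**Attackers' methods.** The inference attacker applies Bayes' rule. The corruption attacker replaces up to a $\tau$ fraction of the records by arbitrary values.

### 3.2 Protection Model

**Protector's objective.** The protector wants to release an accurate estimate despite both attackers.

**Protector's capability.** The protector holds $N$ records and can run a mechanism $\mathcal M$, which is a Markov kernel from $\mathcal X^n$ to a normed space.

**Protector's method.** The protector draws $n$ of the $N$ records uniformly *with replacement* and runs $\mathcal M$ on them. We denote this procedure by $\mathcal M_N$.

## 4. Connecting Bayesian Privacy and PAC Robustness

### 4.1 Measurements for Bayesian Privacy

By Bayes' rule, a bound on the ratio of posterior to prior is a bound on the ratio of likelihood to marginal. We use the second form.

**Definition 4.1 (MBP [1, 2]).** Let $D$ follow a given prior on datasets. The mechanism $\mathcal M$ is $\epsilon$-MBP if, for every dataset $d$ and event $U$,
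$$e^{-\epsilon}\Pr[\mathcal M(D)\in U]\le\Pr[\mathcal M(d)\in U]\le e^{\epsilon}\Pr[\mathcal M(D)\in U].$$

**Definition 4.2 (RMBP).** The mechanism $\mathcal M$ is $\xi$-RMBP if, for every distribution $Q$ on $\mathcal X$, with $D\sim Q^n$, and for all $i$, $x$ and $U$,
$$e^{-\xi}\Pr[\mathcal M(D)\in U]\le\Pr[\mathcal M(D^{i\leftarrow x})\in U]\le e^{\xi}\Pr[\mathcal M(D)\in U].\tag{1}$$

**Remark.** With $W=\mathcal M(D)$, this is the condition $f_{D_i|W}/f_{D_i}\in[e^{-\xi},e^{\xi}]$ for all i.i.d. priors. The density form gives (1) for $Q$-almost every $x$. Applying it to $(1-s)Q+s\delta_x$ and letting $s\to0$ gives (1) for every $x$.

Recall that $\xi$-DP means that changing one record changes the probability of any event by a factor of at most $e^\xi$. Directly from the definitions,
$$\epsilon\text{-MBP}\ \Longrightarrow\ 2\epsilon\text{-DP}\ \Longrightarrow\ 2\epsilon\text{-RMBP}.$$

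**Definition 4.3 (Private and accurate mechanisms).** A $\xi$-RMBP mechanism is $(\xi,\beta,\alpha)$-RMBP at $P$ if $\Pr_{D\sim P^n}[\|\mathcal M(D)-\mu(P)\|>\alpha]\le\beta$. The term $(\epsilon,\beta,\alpha)$-MBP is defined in the same way.

### 4.2 Measurements for PAC Robustness

**Definition 4.4 (PAC robustness).** An estimator $\mathcal A$ on $N$ records is $(\tau,\gamma,\alpha)$-PAC-robust at $P$ if
$$\Pr[\|\mathcal A(D')-\mu(P)\|>\alpha]\le\gamma$$
for every random pair $(D,D')$, independent of the coins of $\mathcal A$, with $D\sim P^N$ and $d_H(D,D')\le\tau N$.

The case $\tau=1$ allows every perturbation and is the notion used in [1].

### 4.3 PAC Robustness under Dataset-Level Privacy

We first settle the setting of [1]. Let $G_\epsilon(u)=\min\{e^\epsilon u,\ 1-e^{-\epsilon}(1-u)\}$.

**Theorem 4.1 (Exact PAC robustness of MBP mechanisms).** Let $\epsilon>0$ and $0<\beta<1$. Every $(\epsilon,\beta,\alpha)$-MBP mechanism is $(1,\gamma,\alpha)$-PAC-robust with $\gamma=G_\epsilon(G_\epsilon(\beta))$. No smaller $\gamma$ holds for all such mechanisms.

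For small $\beta$ the exact value is $e^{2\epsilon}\beta$, an upper bound that already occurs inside the proof in [1]. The factor $e^{2\epsilon}$ is below $1+4\epsilon$ for $\epsilon\le0.62$ and above it for $\epsilon\ge0.63$. In the second range the bound $(1+4\epsilon)\beta$ does not hold in general.

The theorem also shows how restrictive its hypothesis is. Suppose that $\beta+\gamma<1$ and that $\mathcal M$ is accurate at both $P$ and $P'$. On data from $P'$, its output is within $\alpha$ of both statistics with positive probability. Thus $\|\mu(P)-\mu(P')\|\le2\alpha$, and a constant estimator already has accuracy $2\alpha$. This is an instance of the no-free-lunch phenomenon of [10].

### 4.4 PAC Robustness under Record-Level Privacy

RMBP admits every DP estimator, so it does not have this defect. On the other hand, group privacy fails completely for it.

**Proposition 4.2 (RMBP mechanisms can be fragile).** Let $n\ge4$, $0<\beta\le1/2$ and $\xi=(n-2)^{-(n-2)}/\beta$. There is a $(\xi,\beta,0)$-RMBP mechanism that has error $1$ with probability one after a single adaptive corruption. It is not DP for any finite parameter.

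For large $n$, both $\xi$ and $\beta$ can be at most $2^{-n}$ here. The mechanism must therefore be modified, and our main theorem shows that resampling is enough. Put
$$\sigma=e^\xi-e^{-\xi},\qquad \kappa=\sigma(1+\sigma)\log(e+1/\sigma).$$
For $\xi\le1$ we have $\sigma=\Theta(\xi)$ and $\kappa=\Theta(\xi\log(e/\xi))$.

**Theorem 4.3 (PAC robustness from RMBP).** Let $\xi>0$, let $\mathcal M$ be $\xi$-RMBP on $n$ records, and let $N\ge1$. Put $\eta=280\kappa n^2/N$.

1. $\mathcal M_N$ is $(\sigma n/N)$-DP.
2. For every distribution $P$ and event $U$,
$$e^{-\eta}\Pr_{D\sim P^n}[\mathcal M(D)\in U]\le\Pr_{D\sim P^N}[\mathcal M_N(D)\in U]\le e^{\eta}\Pr_{D\sim P^n}[\mathcal M(D)\in U].$$
3. If $\mathcal M$ is $(\xi,\beta,\alpha)$-RMBP at $P$, then for every $\tau\in[0,1]$ the mechanism $\mathcal M_N$ is $(\tau,\gamma,\alpha)$-PAC-robust at $P$, with
$$\gamma=\beta\exp\big(\sigma\tau n+280\,\kappa n^2/N\big).$$

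In particular, $\gamma\le\sqrt\beta$ whenever
$$\tau\le\frac{\log(1/\beta)}{4\sigma n}\qquad\text{and}\qquad N\ge\frac{1120\,\kappa n^2}{\log(1/\beta)}.\tag{2}$$

The main work is in part 2. A resample contains about $n^2/N$ repeated records, whereas a sample from a continuous $P$ contains none. The birthday bound would need $N$ of order $n^2/\beta$ to preserve a failure probability of order $\beta$. Part 2 says that repetitions need not be avoided, because each one costs only a factor $e^{O(\xi\log(e/\xi))}$ when $\xi\le1$.

**Remark (Additive slack).** Suppose that each of the two probabilities in (1) is only known to be at most $e^\xi$ times the other plus $\delta$. Then part 3 holds with $\beta$ replaced by $\beta+\delta/(e^\xi-1)$. This is proved at the end of Appendix B.

## 5. Optimality of the Relationship between Privacy and Robustness

### 5.1 Measurements for the Cost of a Reduction

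**Definition 5.1 (Black-box reduction).** A black-box reduction receives a dataset in $\mathcal X^N$ and calls $\mathcal M$ adaptively on datasets of its choice in $\mathcal X^n$. Each call uses fresh coins. The reduction may depend on $\mathcal X$, on the statistic $\mu$ and on all numerical parameters, but not on $P$ or on the description of $\mathcal M$. Its computation is unrestricted.

The procedure $\mathcal M_N$ is such a reduction, with one call.

### 5.2 Technical Assumption

**Assumption 5.1.** We have $0<\xi\le1$ and $C_0\le\log(1/\beta)\le\xi n/C_0$, where $C_0$ is a sufficiently large absolute constant.

**Remark.** Up to constants, the upper limit excludes only trivial problems. By Lemma B.1, if $\log(1/\beta)>\sigma n+\log2$, then any two distributions at which $\mathcal M$ is accurate have statistics within $2\alpha$ of each other.

The thresholds in (2) have the orders
$$\tau^*=\frac{\log(1/\beta)}{\xi n},\qquad N^*=\frac{n^2\,\xi\log(e/\xi)}{\log(1/\beta)}.$$

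### 5.3 Lower Bounds

In the next two theorems, $c>0$ is an absolute constant and the statistic takes values in $\{-1,1\}$.

**Theorem 5.1 (Optimal sample cost of black-box reductions).** Under Assumption 5.1, let $2000/n\le\tau\le1$ and $N\le cN^*$. There are a finite domain and a statistic with the following property. For every black-box reduction on $N$ records that makes at most $e^{\tau n/320}$ calls, there are a distribution $P$ and a mechanism that is $(\xi,\beta,0)$-RMBP at $P$ for which the reduction is not $(\tau,1/3,1/2)$-PAC-robust at $P$.

Thus the black-box sample cost is $\Theta(N^*)$ for every $\tau$ between $2000/n$ and the limit in (2). The hard mechanism has accuracy $0$, so allowing the reduction to lose a factor in accuracy does not help.

**Theorem 5.2 (Limits for arbitrary estimators).** Let Assumption 5.1 hold and let $0<\tau\le1$. Suppose that either

- (a) $N\le c\,\tau N^*$, or
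- (b) $\tau\ge80\tau^*$, with $N$ arbitrary.

Then there are a family of distributions and a mechanism that is $(\xi,\beta,0)$-RMBP at every member, such that no estimator on $N$ records is $(\tau,1/3,1/2)$-PAC-robust at every member.

Case (b) shows that the corruption rate in (2) has the optimal order. When $\tau$ has order $\tau^*$, case (a) forces $N=\Omega(n\log(e/\xi))$. For constant $\tau$ this matches (2) with no restriction on the estimator.

Case (a) also separates RMBP from DP in sample complexity. By group privacy, a $\xi$-DP estimator on $N$ records with failure probability $\beta$ tolerates $\log(1/\beta)/(2\xi)$ corruptions with $\gamma=\sqrt\beta$. The family used for case (a) does not depend on $\tau$ or $N$. On this family, such an estimator therefore needs $\Omega(n\sqrt{\log(e/\xi)})$ records, while RMBP needs only $n$.

## 6. Conclusions

Bayesian privacy of single records under i.i.d. priors is enough for PAC robustness. After one resampling step it gives pure DP, and it tolerates corruption at the same order of rate as group privacy. The black-box cost of this step is $\Theta(n^2\xi\log(e/\xi)/\log(1/\beta))$ records.

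One case remains open. For estimators that may inspect the mechanism, and for $\tau\asymp\tau^*\to0$, our upper and lower bounds on the sample size differ by a factor of order $1/\tau$.

## References

[1] X. Zhang, W. Chen. Bridging privacy and robustness for trustworthy machine learning. arXiv, 2024.

[2] X. Zhang, H. Gu, L. Fan, K. Chen, Q. Yang. No free lunch theorem for security and utility in federated learning. *ACM TIST*, 2022.

[3] B. Jiang, M. Li, R. Tandon. Context-aware data aggregation with localized information privacy. *IEEE CNS*, 2018.

[4] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[5] C. Dwork, J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

[6] K. Georgiev, S. B. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. arXiv:2211.00724.

[7] H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. arXiv:2302.01855.

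[8] S. B. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. arXiv:2212.05015.

[9] S. Chen, J. Ding, M. Majid, W. McKelvie. Computation-utility-privacy tradeoffs in Bayesian estimation. arXiv:2603.18254.

[10] D. Kifer, A. Machanavajjhala. No free lunch in data privacy. *SIGMOD*, 2011.

[11] D. Kifer, A. Machanavajjhala. Pufferfish: a framework for mathematical privacy definitions. *ACM TODS*, 2014.

[12] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta. Noiseless database privacy. *ASIACRYPT*, 2011.

[13] S. Saeidian, G. Cervia, T. J. Oechtering, M. Skoglund. Rethinking disclosure prevention with pointwise maximal leakage. arXiv:2303.07782.

[14] L. Grosse, S. Saeidian, T. J. Oechtering, M. Skoglund. Contraction and statistical inference under privacy for uniformly bounded distributions. arXiv:2609.28297.

[15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. arXiv:1504.07553.

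[16] J. Gehrke, M. Hay, E. Lui, R. Pass. Crowd-blending privacy. *CRYPTO*, 2012.

[17] D. Breutigam, R. Reischuk. Improving statistical privacy by subsampling. arXiv:2504.11429.

[18] G. Blanc, J. Lange, A. Malik, L.-Y. Tan. On the power of adaptivity in statistical adversaries. *COLT*, 2022.

[19] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.

[20] G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.

[21] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

[22] J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. arXiv:1406.6956.

[23] G. G. Lorentz. The degree of approximation by polynomials with positive coefficients. *Mathematische Annalen*, 1963.

[24] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

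## Appendix A. Analysis for Theorem 4.1 and Proposition 4.2

**Proof of Theorem 4.1.** Write $G=G_\epsilon$. Let $p(d)$ be the failure probability on the dataset $d$, and let $q$ be its mean under the prior. Definition 4.1, applied to the failure event and its complement, gives
$$p(d)\le G(q)\quad\text{and}\quad q\le G(p(d))\qquad\text{for every }d.$$
The function $G$ is increasing and concave. Averaging the second inequality over $d\sim P^n$ gives $q\le G(\beta)$. Hence $p(d')\le G(G(\beta))$ for every $d'$.

For sharpness, take $n=1$, $\mathcal X=\{0,1\}$ and $P=\delta_0$. Use one accurate and one inaccurate output, with $p(0)=\beta$ and $p(1)=G(G(\beta))$. Since $p(0)<G(\beta)<p(1)$, some prior of full support has $q=G(\beta)$. For $0<u<1$,
$$1\le\frac{G(u)}u\le e^\epsilon,\qquad e^{-\epsilon}\le\frac{1-G(u)}{1-u}\le1.$$
Taking $u=\beta$ and $u=q$ shows that the mechanism is $\epsilon$-MBP. ∎

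**Proof of Proposition 4.2.** Let $\mathcal X=[0,1]\sqcup[0,1]^{n-1}$, let $P$ be uniform on $[0,1]$, and let $\mu(P)=0$. Let $E$ be the set of datasets whose first $n-1$ records are distinct points of $[0,1]$ and whose last record is the ordered list of those points. The mechanism outputs $1$ on $E$. Elsewhere it outputs $1$ with probability $\beta$ and $0$ otherwise.

Let $D\sim Q^n$. Given its last record, $D^{i\leftarrow x}$ lies in $E$ only if $n-2$ independent draws from $Q$ take prescribed distinct values. By the AM–GM inequality this has probability at most $\rho=(n-2)^{-(n-2)}$. The same bound holds for $D$.

In both cases, output $1$ has probability in $[\beta,\beta+\rho]$ and output $0$ has probability in $[(1-\rho)(1-\beta),1-\beta]$. Since $1/(1-\rho)\le1+2\rho\le1+\rho/\beta\le e^\xi$, the mechanism is $\xi$-RMBP.

Under $P^n$ it fails with probability $\beta$. Replacing the last record by the list of the others moves the dataset into $E$ almost surely. The probability of output $0$ then drops from $1-\beta$ to $0$, which also rules out DP. ∎

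## Appendix B. Analysis for Theorem 4.3

Let $f:\mathcal X^n\to[0,\infty)$ be bounded and measurable. For $D\sim Q^n$ put
$$F(Q)=\mathbb E f(D),\qquad F_i(x;Q)=\mathbb E f(D^{i\leftarrow x}).$$
The three lemmas below assume only that
$$e^{-\xi}F(Q)\le F_i(x;Q)\le e^\xi F(Q)\qquad\text{for all }Q,i,x.\tag{3}$$
For distributions $Q$ and $R$, write $Q_s=(1-s)Q+sR$ and $g(s)=F(Q_s)$. Expanding the product measure gives
$$g(s)=\sum_{j=0}^na_js^j(1-s)^{n-j},\qquad a_j\ge0.\tag{4}$$

**Lemma B.1 (First derivative).** On $[0,1]$ we have $|g'|\le n\sigma\,\mathrm{TV}(Q,R)\,g$. Consequently $F(R)\le e^{n\sigma\mathrm{TV}(Q,R)}F(Q)$.

*Proof.* By the product rule,
$$g'(s)=\sum_{i=1}^n\int F_i(x;Q_s)\,(R-Q)(dx).\tag{5}$$
By (3), each integrand takes values in an interval of length $\sigma g(s)$. This proves the first claim, and Grönwall's inequality gives the second. ∎

In particular, $F$ is either identically zero or everywhere positive. The next two lemmas are trivial in the first case, so assume $F>0$.

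**Lemma B.2 (Second derivative).** For all $Q$ and $R$ we have $|g''(0)|\le69\,\kappa n^2g(0)$.

*Proof.* Normalize $g(0)=1$, so that $e^{-n\sigma s}\le g(s)\le e^{n\sigma s}$ on $[0,1]$. Let $L=\log(e+1/\sigma)\ge1$, and define $y_0>0$ by $2(1+\sigma)ny_0^2=L$. Consider
$$\phi(w)=e^{-n\sigma w^2}\,\frac{g(\sin^2w)-1}{\sin^2w}.$$
The fraction is a polynomial in $\sin^2w$. Hence $\phi$ is entire, and it is bounded on the strip $|\operatorname{Im}w|\le y_0$.

*The real axis.* For real $w$ put $s=\sin^2w\le w^2$. Then $|g(s)-1|\le e^{n\sigma s}-1\le n\sigma s\,e^{n\sigma s}$, so $|\phi(w)|\le n\sigma$.

*The edges of the strip.* Let $w=x\pm iy_0$. Then
$$|\sin w|^2=\sin^2x+\sinh^2y_0\ge y_0^2,\qquad|\sin w|^2+|\cos w|^2=\cosh2y_0\le e^{2y_0^2}.$$
The number $s=|\sin w|^2/\cosh2y_0$ lies in $[0,1]$ and satisfies $s\le x^2+\tanh^2y_0\le x^2+y_0^2$. The coefficients in (4) are nonnegative, so
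$$|g(\sin^2w)|\le(\cosh2y_0)^ng(s)\le\exp\big(2ny_0^2+n\sigma(x^2+y_0^2)\big).$$
The right side is at least $1$, and $|e^{-n\sigma w^2}|=e^{-n\sigma(x^2-y_0^2)}$. Therefore
$$|\phi(w)|\le\frac{2e^L}{y_0^2}=n\sigma\,\frac{4(1+1/\sigma)}L\,e^L\le n\sigma e^{3L},$$
where we used $4(1+1/\sigma)\le(e+1/\sigma)^2$.

*Interpolation.* Hadamard's three-lines theorem states that, for a bounded holomorphic function on a strip, the logarithm of its supremum on a horizontal line is convex in the height. Applied to each half of our strip, it gives $|\phi(x+iy)|\le n\sigma e^{3L|y|/y_0}$.

Thus $|\phi|\le e^2n\sigma$ on the circle $|w|=2y_0/(3L)$. The coefficient of $w^2$ in $\phi$ is $g''(0)/2-n\sigma g'(0)$, so Cauchy's estimate yields
$$\Big|\frac{g''(0)}2-n\sigma g'(0)\Big|\le e^2n\sigma\,\frac{9L^2}{4y_0^2}=\frac{9e^2}2\,\kappa n^2.$$
The lemma follows from $|g'(0)|\le n\sigma$, $\sigma^2\le\kappa$ and $9e^2+2<69$. ∎

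**Lemma B.3 (Resampling).** For $D\sim P^N$ and $\eta=280\kappa n^2/N$,
$$e^{-\eta}F(P)\le\mathbb E F(\hat P_D)\le e^{\eta}F(P).$$

*Proof.* For $N=1$ this follows from Lemma B.1. Let $N\ge2$.

Lemma B.2, applied to the pair $(Q_s,R)$, gives $(1-s)^2|g''(s)|\le69\kappa n^2g(s)$. Hence on $[0,1/2]$,
$$|(\log g)''|\le276\kappa n^2+\sigma^2n^2\le277\kappa n^2.$$
Let $u_Q(x)=\sum_i\big(F_i(x;Q)/F(Q)-1\big)$. By (3), its values lie in an interval of length $n\sigma$. By (5) and Taylor's theorem,
$$\Big|\log F\big((1-\tfrac1N)Q+\tfrac1NR\big)-\log F(Q)-\frac1N\int u_Q\,dR\Big|\le\frac{277\kappa n^2}{2N^2}.\tag{6}$$

Write $D=(X_1,\dots,X_N)$ and define
$$R_j=\frac1N\sum_{i\le j}\delta_{X_i}+\frac{N-j}NP,$$
so that $R_0=P$ and $R_N=\hat P_D$. Fix $X_1,\dots,X_{j-1}$ and put
$$Q=\frac1{N-1}\Big(\sum_{i<j}\delta_{X_i}+(N-j)P\Big).$$
The mixture in (6) equals $R_j$ for $R=\delta_{X_j}$, and it equals $R_{j-1}$ for $R=P$. Subtracting the two estimates,
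$$\log\frac{F(R_j)}{F(R_{j-1})}=\frac{u_Q(X_j)-\int u_Q\,dP}N+r,\qquad|r|\le\frac{277\kappa n^2}{N^2}.$$

The first term on the right has conditional mean zero and lies in an interval of length $n\sigma/N$. By Jensen's inequality and Hoeffding's lemma [24], its exponential has conditional mean between $1$ and $e^{n^2\sigma^2/(8N^2)}$. Thus $\mathbb E[F(R_j)\mid X_1,\dots,X_{j-1}]$ is within a factor $e^{\pm\eta/N}$ of $F(R_{j-1})$. Take expectations and iterate over $j=1,\dots,N$. ∎

**Proof of Theorem 4.3.** For an event $U$, take $f(d)=\Pr[\mathcal M(d)\in U]$. Then (3) is (1), and $\Pr[\mathcal M_N(d)\in U]=F(\hat P_d)$ for $d\in\mathcal X^N$.

Since $\mathrm{TV}(\hat P_d,\hat P_{d'})\le d_H(d,d')/N$, part 1 follows from Lemma B.1. Part 2 is Lemma B.3. For part 3, let $U=\{w:\|w-\mu(P)\|>\alpha\}$. Every admissible pair $(D,D')$ satisfies
$$\mathbb E F(\hat P_{D'})\le e^{\sigma\tau n}\,\mathbb E F(\hat P_D)\le e^{\sigma\tau n+\eta}F(P)\le e^{\sigma\tau n+\eta}\beta.$$

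For the remark on additive slack, use $f(d)=\Pr[\mathcal M(d)\in U]+\delta/(e^\xi-1)$ in the same argument. This function satisfies (3) and dominates the failure probability. ∎

## Appendix C. A Private Test for Small Support

Both lower bounds on the sample size use one statistic. Let $\zeta=c_0\xi$, where $c_0$ is a small absolute constant. Constants in $O(\cdot)$ are absolute and do not depend on $c_0$. We choose $c_0$ first, and then $C_0$ and $c$. Define
$$t=\log\frac5\beta,\qquad a=\frac{40t}{\zeta n},\qquad b=\frac{\log(1/\zeta)}{100},\qquad m=\frac{bn}{80a},\qquad\theta=\zeta^{-1/4}.$$
Under Assumption 5.1 we have $b\ge1$, $a\le1$ and $1\le t\le n/80$. Moreover,
$$m=\frac{b\zeta n^2}{3200\,t}\ge\max\{1,\,20cN^*\},\qquad e^{-n/4}\le\zeta e^{-t}.\tag{7}$$
The last inequality uses $n\ge40/\zeta$.

**Lemma C.1 (Score function).** There is a function $\psi:\{0,1,2,\dots\}\to\mathbb R$ with $\psi(0)=0$ such that, for every Poisson variable $Y$:

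1. $|\psi|\le\zeta^{3/4}$ and $\psi(1)\le-2a\zeta$;
2. $|\mathbb E[\psi(Y+1)-\psi(Y)]|=O(\zeta)$;
3. $\mathbb E e^{-\theta\psi(Y)}\le e^{\theta t/m}$.

*Proof.* Consider the entire function
$$\Phi(u)=(u-a)^2\Big(\frac{\sin\sqrt u}{\sqrt u}\Big)^4=\sum_j\Phi_ju^j,$$
for which $\Phi_0=a^2$ and $\Phi_1=-2a-\frac23a^2$. It is nonnegative on $[0,\infty)$. There $\Phi$ and $\Phi'$ are bounded uniformly in $a\in[0,1]$. For $u\le1$ this follows by compactness, and for $u\ge1$ it follows from $\Phi(u)=(1-a/u)^2\sin^4\sqrt u$. Set
$$\psi(j)=\frac\zeta b\Big(j!\,b^j\Phi_j-a^2+\mathbf 1[j\ge2]\Big).$$

For $u\ge0$, comparing coefficients gives $\sum_j|\Phi_j|u^j\le(1+u)^2(\sinh\sqrt u/\sqrt u)^4\le e^{6\sqrt u}$. Since $6\sqrt{bv}\le v/2+18b$,
$$\sum_jj!\,b^j|\Phi_j|=\int_0^\infty e^{-v}\sum_j|\Phi_j|(bv)^j\,dv\le2e^{18b}.$$
Hence $|\psi|\le3\zeta^{0.82}\le\zeta^{3/4}$. Also $\psi(1)=\zeta(\Phi_1-a^2/b)\in[-4a\zeta,-2a\zeta]$. This proves part 1.

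Let $Y$ have mean $\lambda$, and let $p=\Pr[Y\ge2]$. Then
$$\mathbb E\psi(Y)=\frac\zeta b\big(e^{-\lambda}\Phi(b\lambda)-a^2+p\big).\tag{8}$$
The derivative of the left side in $\lambda$ is $\mathbb E[\psi(Y+1)-\psi(Y)]$, and that of the right side is $O(\zeta)$. This proves part 2.

By (8), $\mathbb E\psi(Y)\ge\frac\zeta b(p-a^2)$. For small $\zeta$ we also have
$$\theta\,\mathbb E\psi(Y)^2\le16a^2\zeta^{7/4}+\zeta^{5/4}p\le\frac\zeta b(a^2+p).$$
Since $e^{-v}\le1-v+v^2$ for $|v|\le1$, it follows that $\mathbb E e^{-\theta\psi(Y)}\le1+2\theta\zeta a^2/b$. Finally $2\zeta a^2/b=t/m$, which proves part 3. ∎

From now on $\mathcal X$ is finite. Given $d\in\mathcal X^n$, shuffle its records uniformly and draw an independent $K\sim\mathrm{Poisson}(n/10)$. The *test sample* $\Sigma$ is the multiset of the first $K$ records if $K\le n/2$, and is empty otherwise. The *back half* consists of the records in positions greater than $n/2$. Chernoff bounds give
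$$\Pr[K<n/20]\le e^{-n/80},\qquad\Pr[K>n/2]\le e^{-n/4},\qquad\mathbb E\big[K\mathbf 1[K>n/2]\big]\le ne^{-n/4}.\tag{9}$$

For $A\subseteq\mathcal X$, let $T_A(\Sigma)=\sum_{y\in A}\psi(\Sigma(y))$, where $\Sigma(y)$ is the multiplicity of $y$. Let $Z_A(\Sigma)$ be the number of distinct elements of $A$ in $\Sigma$.

We write $\Pi$ for a multiset of $K$ independent draws from $Q$, without truncation. Its multiplicities are independent Poisson variables.

**Lemma C.2 (Separation).**

1. Let the input be $D\sim Q^n$ or $D^{i\leftarrow x}$. Let $A$ be determined by the back half, with $|A|\le m$. Then $\Pr[T_A(\Sigma)<-2t]\le\zeta e^{-t}$.
2. Let the records be independent and uniform on a subset of $A$ of size at least $n^2e^n$. Except with probability $3e^{-t}$, we have $Z_A(\Sigma)\ge n/20$ and $T_A(\Sigma)\le-4t$.

*Proof.* For part 1, condition on the shuffle and the back half, which fixes $A$. If $K>n/2$, then $T_A(\Sigma)=0$. The front records are independent draws from $Q$, except that one may have been set to $x$. We can therefore couple $\Sigma$ with $\Pi$ so that they differ by at most one replacement whenever $K\le n/2$.

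A replacement changes $T_A$ by at most $4\zeta^{3/4}\le t/2$. By Lemma C.1(3) and Markov's inequality,
$$\Pr[T_A(\Pi)<-3t/2]\le e^{\theta t-3\theta t/2}\le\zeta e^{-t}.$$

For part 2, the records are distinct and $n/20\le K\le n/2$, except with probability $e^{-n}+e^{-n/80}+e^{-n/4}\le3e^{-t}$. On this event $Z_A=K$ and $T_A=K\psi(1)\le-a\zeta n/10=-4t$. ∎

**Lemma C.3 (Privacy).** Fix $A\subseteq\mathcal X$. Let $h:\mathbb R\to(0,1]$ have a Lipschitz derivative, with $|h'|\le h$ and $|h''|\le h$ almost everywhere. Let $\chi:\{0,1,\dots\}\to[e^{-t},1]$ satisfy $|\log\chi(z+1)-\log\chi(z)|\le\zeta$. Define
$$H=\chi(Z_A)+\big(1-\chi(Z_A)\big)\,h(T_A).$$
Let $p$ and $p_x$ be the means of $H(\Sigma)$ on the inputs $D\sim Q^n$ and $D^{i\leftarrow x}$. Then $|p_x-p|=O(\zeta)\,p$.

*Proof.* We first show that
$$|\mathbb E H(\Pi+x)-\mathbb E H(\Pi)|=O(\zeta)\,\mathbb E H(\Pi)\qquad\text{for every }x,\tag{10}$$
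where $\Pi+x$ has one more copy of $x$. This is trivial if $x\notin A$.

Let $x\in A$ and condition on all multiplicities except that of $x$. Let $T_0$, $\chi_0$ and $H_0$ be the values of $T_A$, $\chi(Z_A)$ and $H$ when $x$ is absent. Since $H=h+(1-h)\chi$, replacing $\chi(Z_A)$ by $\chi_0$ changes $H$ by a factor within $e^{\pm\zeta}$. Taylor's theorem gives
$$h(T_0+\psi(j))=h(T_0)+h'(T_0)\psi(j)+O(\zeta^{3/2})\,h(T_0).$$
So when $x$ has multiplicity $j$,
$$H=(1+O(\zeta))H_0+(1-\chi_0)h'(T_0)\,\psi(j),\qquad\text{where }|(1-\chi_0)h'(T_0)|\le H_0.$$
By Lemma C.1(2), adding a copy of $x$ changes the conditional mean by $O(\zeta)H_0$. By Lemma C.1(1), $H\ge H_0/2$. This proves (10).

Now let $\Pi_k$ consist of $k$ independent draws from $Q$, and let $X\sim Q$ be independent. Given $K=k\le n/2$, record $i$ enters the test sample with probability $k/n$. Hence
$$p_x-p=\sum_{1\le k\le n/2}\Pr[K=k]\,\frac kn\,\mathbb E\big[H(\Pi_{k-1}+x)-H(\Pi_{k-1}+X)\big].$$
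Since $k\Pr[K=k]=\frac n{10}\Pr[K=k-1]$, the same sum over all $k\ge1$ equals $\frac1{10}\mathbb E[H(\Pi+x)-H(\Pi+X)]$. By (10), this is $O(\zeta)\,\mathbb E H(\Pi)$.

By (9), the added terms contribute at most $e^{-n/4}$ in absolute value, and $|p-\mathbb E H(\Pi)|\le e^{-n/4}$. By (7), $e^{-n/4}\le\zeta e^{-t}\le\zeta p$. ∎

## Appendix D. Analysis for Theorem 5.1

The corruption attacker will plant *keys*, which are records that list the whole dataset. A key names a small set that contains the sample. Lemma C.2(1) lets the mechanism react to this without violating RMBP.

**Construction.** Let $\mu(P)=(-1)^{|\operatorname{supp}P|}$ and $q=e^{\tau n/320}$. For each sign $s$, fix a finite set $V$ with $(-1)^{|V|}=s$ and $|V|\ge\max\{n^2e^n,100N^2\}$. The keys are the pairs $(v,i)\in V^N\times[N]$. The key $(v,i)$ names the set
$$A(v)=\{v_1,\dots,v_N\}\cup\{(v,j):j\in[N]\}.$$
By (7), $|A(v)|\le2N\le m$. Let $\mathcal Y$ be the disjoint union of $V$ and the keys. Choose one finite $\mathcal X$ with $|\mathcal X|\ge N+100qn|\mathcal Y|$ for both signs.

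An instance consists of a sign $s$ and an injection $\iota:\mathcal Y\to\mathcal X$. We identify $\mathcal Y$ with its image. Let $P$ be uniform on $V$, so that $\mu(P)=s$.

Let $\omega(u)$ equal $0$ for $u\le0$, $u^2/2$ for $0\le u\le1$, and $u-1/2$ for $u\ge1$. Define $H$ as in Lemma C.3, using the set $\mathcal Y$ and
$$h(u)=e^{-\omega(-u-2t)},\qquad\chi(z)=\max\big\{e^{-t},\,e^{-\zeta\max\{z-n/40,\,0\}}\big\}.$$
The conditions on $h$ hold because $\omega'$ and $\omega''$ take values in $[0,1]$. The mechanism works as follows.

1. Form the test sample $\Sigma$. Let $A$ be the set named by the first key in the back half, or $A=\emptyset$ if there is none.
2. If $T_A(\Sigma)<-2t$, raise an alarm. Otherwise raise an alarm with probability $H(\Sigma)$.
3. Output a uniform sign after an alarm, and output $s$ otherwise.

**Privacy.** Let $r$ and $r_x$ be the alarm probabilities on $D\sim Q^n$ and on $D^{i\leftarrow x}$. By Lemma C.2(1), they exceed $p$ and $p_x$ respectively by amounts between $0$ and $\zeta e^{-t}\le\zeta p$. Lemma C.3 then gives $|r_x-r|=O(\zeta)r$.

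The two outputs have probabilities $r/2$ and $1-r/2\ge r/2$. Each therefore changes by a factor $1+O(\zeta)$, which lies in $[e^{-\xi},e^\xi]$ for small $c_0$.

**Accuracy.** A clean sample has no keys, so $A=\emptyset$. On the event of Lemma C.2(2), we have $h(T_{\mathcal Y})\le e^{-2t+1/2}\le e^{-t}$. We also have $\chi(Z_{\mathcal Y})=e^{-t}$, because $\zeta n/40\ge t$. The alarm probability is thus at most $5e^{-t}=\beta$.

**The attack.** Given the clean dataset $v\in V^N$, the attacker chooses a uniform set $I$ of $k=\lfloor\tau N\rfloor$ positions. For each $i\in I$ it replaces record $i$ by the key $(v,i)$. Call the result $D'\in\mathcal X^N$.

Fix $s$ and draw $\iota$ uniformly. Condition on a value of $v$, taken before the embedding, whose entries are distinct. Repeated entries occur with probability at most $0.01$. Then $D'$ is a uniform tuple of distinct points of $\mathcal X$, independent of $I$.

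Consider an *ideal run* of the reduction, in which every call is answered by a fresh uniform sign. The mechanism's shuffles are still drawn, but they do not affect the answers. The queries then depend only on $D'$, the coins of the reduction and these signs. We bound two bad events in this run.

*Event (i): some query contains a point of $\mathcal Y$ that is not an entry of $D'$.* Given $D'$ and $I$, the rest of $\iota$ is a uniform injection into the remaining points. The probability is therefore at most $qn|\mathcal Y|/(|\mathcal X|-N)\le0.01$.

*Event (ii): some query contains more than $n/40$ distinct entries of $D'$, but has no key in its back half.* This requires $N>n/40$. In that case $\tau N\ge1$, so $k/N\ge\tau/2$.

Fix a query with $z>n/40$ distinct entries of $D'$, and mark one occurrence of each. The number $J$ of marked occurrences in the back half is hypergeometric, with mean at least $z/2$. Since $I$ is independent of the query and the shuffle, the probability that none of these $J$ entries is a key is at most $(1-k/N)^J$.

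The mean of a convex function of a sum sampled without replacement is at most its mean under sampling with replacement [24, Theorem 4]. Hence
$$\mathbb E(1-k/N)^J\le\Big(1-\frac k{2N}\Big)^z\le e^{-\tau n/160}.$$
A union bound over the calls gives probability at most $e^{-\tau n/320}\le0.01$.

**Comparison with the real run.** Suppose that neither bad event occurs. We claim that the real mechanism raises an alarm on every query.

If a query has at most $n/40$ distinct entries of $D'$, then $Z_{\mathcal Y}\le n/40$, so $\chi=1$ and $H=1$. Otherwise its back half contains a key from $D'$, so $A=A(v)$. This set contains every element of $\mathcal Y$ in the query, and hence $T_A=T_{\mathcal Y}$. If the common value is below $-2t$, the alarm is forced. If not, then $h(T_{\mathcal Y})=1$ and again $H=1$.

The real and ideal runs can thus be coupled to agree outside the bad events. For each $s$, the law of the real output, averaged over $\iota$, is within total variation distance $0.03$ of the law of the ideal output. The ideal law does not depend on $s$.

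For one of the two signs, the ideal output is within $1/2$ of $s$ with probability at most $1/2$. For that sign and some $\iota$, the reduction fails with probability at least $0.47>1/3$. ∎

## Appendix E. Analysis for Theorem 5.2

Let $\Lambda(u)=1/(1+e^{-u})$. It satisfies $|\Lambda'|\le\Lambda$, $|\Lambda''|\le\Lambda$, $\Lambda(u)\le e^u$ and $1-\Lambda(u)=\Lambda(-u)$.

**Proof of case (a).** Let $m'=\lfloor m\rfloor\ge m/2$, and take a finite $\mathcal X$ with $|\mathcal X|\ge\max\{n^2e^n,100m^2\}$. The family consists of the uniform distribution $P_0$ on $\mathcal X$, with statistic $-1$, and the uniform distributions $P_A$ on sets $A$ of size $m'$, with statistic $1$. The mechanism outputs $1$ with probability
$$e^{-t}+(1-2e^{-t})\,\Lambda\big(T_{\mathcal X}(\Sigma)+3t\big),$$
and outputs $-1$ otherwise.

Both output probabilities have the form of Lemma C.3, with $\chi\equiv e^{-t}$ and
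$$h(u)=\frac{1-2e^{-t}}{1-e^{-t}}\,\Lambda\big(\pm(u+3t)\big).$$
So the mechanism is $\xi$-RMBP. By Lemma C.2(2), it fails under $P_0$ with probability at most $5e^{-t}=\beta$. Under $P_A$ we have $T_{\mathcal X}=T_A$, and Lemma C.2(1) bounds the failure probability by $3e^{-t}\le\beta$.

Now let $N\le c\tau N^*$. By (7), $N\le\tau m'/10$. Choose $A$ uniformly and draw $N$ records from $P_A$. Replace, one at a time, each record that repeats an earlier one by a uniform point not yet present in the dataset. By symmetry, the result is a uniform tuple of distinct points. Its law is within total variation distance $N^2/(2|\mathcal X|)\le0.01$ of $P_0^N$.

The expected number of replacements is at most $N^2/(2m')\le\tau N/20$. By Markov's inequality the attacker can afford them with probability at least $0.95$, and otherwise it does nothing. The corrupted data therefore have a law within $0.06$ of $P_0^N$.

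For any estimator, the failure probability under $P_0$ and the average failure probability under the corrupted $P_A$ sum to at least $0.94$. One of them exceeds $1/3$. ∎

**Proof of case (b).** Let $\mathcal X=\{0,1\}$ and $\rho=8\tau^*\le1$. The family consists of $\delta_0$, with statistic $-1$, and $\mathrm{Bernoulli}(\rho)$, with statistic $1$. The mechanism outputs $1$ with probability $\Lambda\big(\xi(\sum_id_i-\rho n/2)\big)$, and outputs $-1$ otherwise. Since $\log\Lambda$ is $1$-Lipschitz, it is $\xi$-DP and hence $\xi$-RMBP.

Under $\delta_0$ it fails with probability at most $e^{-\xi\rho n/2}\le\beta$. For $\xi\le1$ we have $1-e^{-\xi}\ge5\xi/8$, so under $\mathrm{Bernoulli}(\rho)$ it fails with probability at most
$$e^{\xi\rho n/2}\big(1-\rho(1-e^{-\xi})\big)^n\le e^{-\xi\rho n/8}=\beta.$$

Since $\tau\ge10\rho$, Markov's inequality shows that the attacker can turn a $\mathrm{Bernoulli}(\rho)$ sample into the all-zero dataset with probability at least $0.9$. On that dataset, any estimator is wrong for one of the two distributions with probability at least $1/2$. Its failure probability at that distribution is at least $0.45>1/3$. ∎
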